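\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,lined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\opt}{\mathrm{opt}}
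\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\Cpl}{\mathrm{Couple}}
\newcommand{\tail}{\bar\Phi}
\newcommand{\ind}{\mathbf{1}}

\title{Distribution-Specific Conditional Classification Is Hard\\ Even With A Perfect Halfspace Selector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional classification asks for a selector, here a halfspace, that covers a prescribed share of the data and on which a classifier makes few errors. For Gaussian features, known reductions rule out only a vanishing additive error. We show that the problem is hard even when $\opt=0$. Suppose that a constant classifier makes no error on some halfspace of mass $d^{-\gamma}$, where $\gamma>0$ is any constant. Then no polynomial-time algorithm finds a selector and a classifier, of any form, that noticeably beat random guessing, unless $k$-sparse noisy parities and $k$-juntas can be learned in polynomial time with an exponent independent of $k$. The same conclusion holds for reliable learning of Gaussian halfspaces. Under the same assumption, homogeneous halfspace selectors cannot be approximated within any factor below $2$. Conditional classification is therefore strictly harder to approximate than agnostic classification, as Huang and Juba suspected. Under the sub-exponential LWE assumption, we rule out approximation factors $\exp(\ln^{1-\zeta}d)$ for every $\zeta>0$. The main tool is a way to nest parity constraints to any constant depth while losing only a constant factor in the dimension.
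\end{abstract}

\section{Introduction}

A classifier that is poor on a whole population may still be accurate on an identifiable part of it. Conditional, or selective, classification is the task of finding that part. The learner returns a classifier together with a \textbf{selector}, and it is charged only for errors on the points that the selector accepts.

This paper concerns halfspace selectors and standard normal features. For such features, ordinary agnostic learning of halfspaces has efficient constant-factor approximations. We show that conditional classification is intractable even when there is a \textbf{perfect selector}, that is, a halfspace containing no errors at all.

\subsection{Background and Motivation}

Classification with a reject option goes back to Chow \cite{Chow70}. El-Yaniv and Wiener \cite{EW10} studied its trade-off between error and coverage. Huang and Juba \cite{HJ25} posed the following computational version.

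\begin{problem}[Gaussian Conditional Classification With Halfspaces]\label{prob:cc}
We are given bounds $0<a\le b\le1$, a finite set $\mathcal C$ of classifiers, and samples from a distribution $\cD$ on $\R^d\times\{0,1\}$ with $\bx$-marginal $\cN(0,I_d)$. Let $\opt$ be the infimum of the conditional error $\Pr\{c(\bx)\ne y\mid \bx\in S\}$ over $c\in\mathcal C$ and halfspaces $S$ of mass in $[a,b]$. Find such a pair whose conditional error is close to $\opt$.
\end{problem}

They achieved error $\tilde O(\sqrt{\opt})$ for homogeneous halfspaces, which is the case $a=b=1/2$. They singled out general halfspaces, which can select a small minority, as the main case left open. They also proved that an approximation algorithm for conditional classification gives one for agnostic classification with the same factor, and suggested that the former might be strictly harder.

Two kinds of lower bounds are known. Reductions from Learning With Errors (LWE) rule out an additive error of $1/\log^{1/2+\alpha}d$, for any $\alpha>0$ \cite{HJ25,HJ26}. Their instances have $\opt$ close to $1/2$, so they exclude only factors $1+o(1)$. For $\opt=0$, Diakonikolas, Ren and Zarifis \cite{DRZ24} proved that statistical query (SQ) algorithms need complexity $d^{\Omega(\log(1/\mu))}$ when the perfect halfspace has mass $\mu$. This bound applies to a restricted model, and SQ lower bounds for noiseless Gaussian problems are sometimes beaten by other algorithms \cite{DK22}.

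We prove lower bounds for all polynomial-time algorithms. Our main results use the following assumption.

\begin{definition}[Learning Sparse Parities With Noise]
In $\mathrm{LSPN}(k,\eta)$ there is an unknown set $I\subseteq[n]$ of size $k$. A sample is a pair $(\bz,z_0)$, where $\bz$ is uniform in $\F_2^n$ and $z_0=\sum_{i\in I}z_i+e$ with independent $e\sim\Ber(\eta)$. The goal is to output $I$ with probability at least $3/4$.
\end{definition}

\begin{assumption}[Sparse Parity Assumption]\label{asp:lspn}
For every $C$ there are an integer $k\ge2$ and a rational $\eta\in(0,1/2)$ such that $\mathrm{LSPN}(k,\eta)$ cannot be solved in time $O(n^C)$.
\end{assumption}

Known algorithms take time $n^{\Omega(k)}$ \cite{Val15}. The assumption asks only that the exponent be unbounded, and it lets $\eta$ approach $1/2$. Feldman, Gopalan, Khot and Ponnuswami \cite{FGKP09} reduce learning $k$-juntas under the uniform distribution to $2^{O(k)}$ calls to LSPN, with sparsity at most $k$ and noise rate at most $1/2-2^{-k}$. Hence Assumption~\ref{asp:lspn} holds unless $k$-juntas can be learned in time $O_k(n^C)$ for a single constant $C$, which would settle a central problem of learning theory \cite{MOS04}.

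\subsection{Challenges Of Hiding A Perfect Selector}

Take the classifier to be the constant $0$, so that $y=1$ marks an error. We need labels that look independent of $\bx$ and yet vanish on a halfspace of mass $\mu$.

The reductions from continuous LWE \cite{DKR23,Tie23,HJ26} produce labels that are periodic along a hidden direction. Every halfspace then contains many errors.

A sparse parity does better. It can suppress errors whenever $k$ hidden coordinates are all large, and this covers most of the halfspace on which their sum is large. However, the sum can also be large when only $k-1$ of the coordinates are. The parity says nothing about such points, and they have mass about $\mu^{1+O(1/k)}$. A learner that draws $\mu^{-2}$ samples sees many errors among them. To fool every polynomial-time learner, the error mass must drop to $\mu^K$ for an arbitrarily large $K$. This requires suppressing errors whenever \emph{any} small constant fraction of the hidden coordinates is large.

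The natural remedy is to impose many parities on the same hidden coordinates. Their secrets then overlap, and the usual hybrid argument fails: simulating the other parities requires knowing the secret of the one under attack. There is a further difficulty. The points with $y=0$ must compensate exactly for those with $y=1$, since the learner is only promised to work on a Gaussian marginal.

\subsection{Our Contribution}

Our first contribution is that Problem~\ref{prob:cc} admits no approximation at all for general halfspaces, under Assumption~\ref{asp:lspn}. For $a=b=d^{-\gamma}$, it is hard to tell $\opt=0$ from labels that are independent fair coins (Theorem~\ref{thm:main}). So the lower bound also covers learners that use arbitrary classifiers, arbitrary selectors, and polynomially smaller coverage. It follows that Gaussian halfspaces cannot be reliably learned in time $\mathrm{poly}(d,1/\epsilon)$ (Corollary~\ref{cor:learning}).

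Our second contribution concerns constant coverage. No efficient algorithm that outputs a halfspace achieves a factor below $1/b$. In particular, none achieves a factor below $2$ for homogeneous halfspaces (Theorem~\ref{thm:constant}).

These results separate the two objectives compared in \cite{HJ25}. Gaussian agnostic classification has polynomial-time algorithms that output a halfspace of error $O(\opt)+\epsilon$ for general halfspaces \cite{DKTZ22}, and of error $(1+\alpha)\opt+\epsilon$ for homogeneous halfspaces and any fixed $\alpha>0$ \cite{DKKTZ21}. Neither guarantee is possible for conditional classification.

Our third contribution uses the LWE assumption of \cite{HJ25,HJ26} in place of Assumption~\ref{asp:lspn}. For general halfspaces, it raises the inapproximability factor from $1+o(1)$ to $\exp(\ln^{1-\zeta}d)$ for every $\zeta>0$ (Theorem~\ref{thm:lwe}).

\textbf{Organization.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} presents the construction and the results based on sparse parities. Section~\ref{sec:lwe} gives the LWE result, and Section~\ref{sec:limits} lists what remains open. Full proofs are in the appendices.

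\subsection{Related Works}

\textbf{Conditional And Reliable Learning.} Finding a large region without errors is also studied as abduction \cite{Juba16} and as reliable learning \cite{KKM12}. Without distributional assumptions it is hard even for conjunctions \cite{DJ19}, but those proofs choose the feature distribution. For Gaussian halfspaces, \cite{DRZ24} give a reliable learner with dimension dependence $d^{O(\log(1/\epsilon))}$, and \cite{DIKM26} obtain this dependence for richer classes and marginals. The lower bounds for reliable learning in these papers are in the SQ model. The SQ bound of \cite{DRZ24} is the closest earlier result to Theorem~\ref{thm:main}.

\textbf{Reductions Under Gaussian Marginals.} Klivans and Kothari \cite{KK14} embedded sparse noisy parities in Gaussian space to show hardness of agnostic learning with small additive error. We borrow the idea of encoding bits by Gaussian coordinates. Stronger additive bounds follow from LWE \cite{DKR23,Tie23}, and these were adapted to fairness auditing in \cite{HHJ24,HJ26}. Our LWE result rests on the hardness of LWE with sparse secrets, which is due to Gupte, Vafa and Vaikuntanathan \cite{GVV22}. We prove the variant we need by the lossy-matrix method of \cite{GKPV10}. Vardi \cite{Var26} recently derived hardness of learning juntas and decision trees from sub-exponential LWE.

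\textbf{Tools.} Our hybrids build auxiliary objects, use them and then dismantle them, in the manner of Bennett's reversible computation \cite{Ben89}. We also use color-coding \cite{AYZ95} and the standard energy argument for bounded martingales.

\section{Preliminaries}\label{sec:prelim}

Vectors are written in bold, $[n]=\{1,\dots,n\}$, and $\avg(\bu)$ is the fraction of ones in a binary string $\bu$. The \emph{mass} of a subset of $\R^d$ is its standard Gaussian measure. We write $\tail(t)=\Pr\{\cN(0,1)\ge t\}$ and use the standard bounds
\begin{equation}\label{eq:tail}
\tail(t)\le e^{-t^2/2}\quad(t\ge0),\qquad\qquad \tail(t)\ge e^{-t^2}\quad(t\ge2).
\end{equation}

Algorithms are randomized, and learners must succeed with probability at least $3/4$. Their hypotheses must be evaluable within their time bound. An algorithm run on an input outside its promise is stopped at its time bound. We charge one step for an arithmetic operation, a Bernoulli draw, or a normal draw conditioned on a half-line. Finite precision would only change the exponent $C+6$ below to $O(C)$.

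All our lower bounds go through one testing problem.

\begin{problem}[Selector Detection]\label{prob:detect}
In $\mathrm{Detect}(\gamma,\delta)$ we are given samples from a distribution on $\R^d\times\{0,1\}$ with $\bx$-marginal $\cN(0,I_d)$ that satisfies one of the following.
\begin{itemize}
\item \textbf{Alternative hypothesis}: some halfspace $H$ of mass $d^{-\gamma}$ has $\Pr\{y=1\mid\bx\in H\}\le\delta$.
\item \textbf{Null hypothesis}: $y$ is a fair coin independent of $\bx$.
\end{itemize}
For all large $d$, a solver must accept every alternative with probability at least $2/3$, and the null with probability at most $1/3$.
\end{problem}

\section{Conditional Classification With A Perfect Selector Is Hard}\label{sec:main}

Throughout this section, $k\ge2$ and $\eta\in(0,1/2)$ are the parameters of the parity problem. The construction has two more constants, a depth $L$ and a number $\beta\in(0,1)$ with $1/\beta$ an integer. It also has an integer parameter $R$, which will be $\Theta(\log d)$. We put
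\[
m=k^L,\qquad p_0=2^{-16R/\beta},\qquad h=\tail^{-1}(p_0).
\]

\subsection{Reduction Overview}

We first work with bits. Each bit records whether a Gaussian coordinate is at least $h$, so it equals $1$ with probability $p_0$. We want a distribution on $m$ bits that almost never has $\beta m$ ones, and that looks like independent bits once it is hidden among many others. The basic operation ties together $k$ draws from a distribution.

\begin{definition}[Parity Coupling]\label{def:couple}
Let $P$ be a distribution on a finite set, $r\ge1$ an integer, and $\phi$ a $[0,1]$-valued function with $\E_P\phi=2^{-r}$. For $\bz\in\F_2^r$, let $K_{\bz}$ be the distribution whose density with respect to $P$ is $2^r\phi$ if $\bz=0$, and $(1-\phi)/(1-2^{-r})$ otherwise. For $s\in\{0,1\}$, sample from $\Cpl_s(P,\phi,r)$ as follows.
\begin{enumerate}
\item Draw $\mathbf e\sim\Ber(\eta)^{\otimes r}$.
\item Draw $\bz_1,\dots,\bz_k\in\F_2^r$ uniformly subject to $\sum_j\bz_j=(s,\dots,s)+\mathbf e$.
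\item Output independent draws $\bu_j\sim K_{\bz_j}$, for $j\in[k]$.
\end{enumerate}
\end{definition}

The average of $K_{\bz}$ over a uniform $\bz$ is $P$. The next lemma says that $\Cpl_1$ suppresses the event that $\phi=1$ on all $k$ draws, and that a small amount of $\Cpl_0$ compensates exactly.

\begin{lemma}\label{lem:couple}
The density of $\Cpl_1$ with respect to $P^{\otimes k}$ equals $(2\eta)^r$ wherever $\phi(\bu_1)=\dots=\phi(\bu_k)=1$. Moreover, there is $\theta\in[1-(2-2\eta)^{-r},1]$ such that $\theta\,\Cpl_1+(1-\theta)\,\Cpl_0=P^{\otimes k}$.
\end{lemma}

\textbf{The tree.} We apply the coupling at every internal node of the complete $k$-ary tree with $m$ leaves. Call a string $\bu$ \emph{hot} if $\avg(\bu)\ge\beta/4$. Start from $P_0=\Ber(p_0)$. Given $P_\ell$ on $\{0,1\}^{k^\ell}$, put $r_\ell=Rk^\ell$. Let $\phi_\ell$ be $1$ on hot strings and constant on the others, with the constant chosen so that $\E_{P_\ell}\phi_\ell=2^{-r_\ell}$. Define
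\[
P_{\ell+1}=\Cpl_1(P_\ell,\phi_\ell,r_\ell).
\]
For a node $\nu$ of height $\ell+1$, let $\theta_\nu$ be the weight that Lemma~\ref{lem:couple} gives for this coupling. Let $\Theta$ be the product of the $\theta_\nu$ over all internal nodes.

\textbf{Patterns.} The errors will follow $P_L$. To make the overall marginal correct, we draw a random \emph{pattern} $\omega$ for each example. Visit the internal nodes in a fixed order in which children precede parents. Set $\omega_\nu=1$ with probability $\theta_\nu$, and $\omega_\nu=0$ otherwise. After the first $0$, set $\omega_\nu=*$ at all remaining nodes. Thus $\omega$ is all ones with probability $\Theta$.

A pattern gives each node $\nu$ a distribution $P_\nu^\omega$ on the bits at its leaves. A leaf gets $P_0$. If $\omega_\nu=*$, then $\nu$ gets the product of its children's distributions. Otherwise a node of height $\ell+1$ gets $\Cpl_{\omega_\nu}(P_\ell,\phi_\ell,r_\ell)$. In this last case, every child of $\nu$ has distribution $P_\ell$.

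\textbf{Configurations.} Give each leaf its own block of $D$ coordinates, so that $d=mD$. A \emph{copy} of a node $\nu$ consists of one coordinate from the block of each leaf under $\nu$. A \emph{configuration} $\cG$ is a partition of the $d$ coordinates into copies of nodes. It is \emph{trivial} if it has only copies of leaves. It is \emph{planted} if it has one copy of the root and otherwise only copies of leaves. Algorithm~\ref{alg:sample} defines a labeled distribution $\cD_\cG$ for each configuration.

\begin{algorithm}[ht]
\caption{Sampling From $\cD_\cG$}\label{alg:sample}
\DontPrintSemicolon
Draw a pattern $\omega$\;
\ForEach{copy in $\cG$, of a node $\nu$}{
  fill its coordinates of $\bu\in\{0,1\}^d$ with an independent draw from $P_\nu^\omega$\;
}
\ForEach{$i\in[d]$}{
  draw $x_i\sim\cN(0,1)$ conditioned on $\ind\{x_i\ge h\}=u_i$\;
}
Draw $y\sim\Ber(1/(2\Theta))$ if $\omega$ is all ones, and set $y=0$ otherwise\;
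\Return $(\bx,y)$
\end{algorithm}

\subsection{Hardness For General Halfspaces}

We state the main theorem first and then the two propositions behind it. They are combined in Appendix~\ref{app:main}.

\begin{theorem}[Main Theorem]\label{thm:main}
Fix $\gamma>0$ and $C\ge1$. Suppose $\mathrm{Detect}(\gamma,0)$ can be solved in time $d^C$. Then, for every $k\ge2$ and every rational $\eta\in(0,1/2)$, $\mathrm{LSPN}(k,\eta)$ can be solved in time $O(n^{C+6})$, where the hidden constant depends on $k,\eta,\gamma,C$. In particular, under Assumption~\ref{asp:lspn}, $\mathrm{Detect}(\gamma,0)$ has no polynomial-time algorithm.
\end{theorem}

The first proposition shows that a planted configuration has the right marginal and almost no errors on strings with many ones.

\begin{proposition}\label{prop:tree}
Suppose $R\ge1$ satisfies $m(2-2\eta)^{-R}\le1/2$. Then the construction is well defined, $\Theta\ge1/2$, and:
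\begin{enumerate}
\item[(i)] the average of $P^\omega_{\mathrm{root}}$ over the random pattern $\omega$ is $\Ber(p_0)^{\otimes m}$;
\item[(ii)] $P_L\{\avg(\bu)\ge\beta\}\le2(2\eta)^{RmM/k}$, where $M=L\beta/2-4k/\beta^2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:tree}. For (ii), fix a string with many ones and follow a random path from the root to a leaf. The averages along the path form a bounded martingale, which can make only boundedly many large steps in expectation. So a deep tree has many nodes whose children are all hot, and each of them suppresses the string. The mass of our halfspace will be controlled by $Rm/\beta$. Increasing $L$ while keeping $Rm$ fixed therefore drives the error down at no cost in coverage.

The second proposition shows that the tree is hidden.

\begin{proposition}\label{prop:hide}
Fix $k,\eta,\beta,L$ and $C\ge1$. Let $D=Ln+1$, and let $R=O(\log n)$ be as in Proposition~\ref{prop:tree}. Suppose an algorithm running in time $O(n^C)$ accepts $\cD_\cG$ with probability at least $3/5$ for every planted $\cG$, and at most $1/3$ for the trivial $\cG$. Then $\mathrm{LSPN}(k,\eta)$ on $n$ variables can be solved in time $O(n^{C+6})$.
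\end{proposition}

The proof is in Appendix~\ref{app:hide}. The idea is to give each constraint a fresh secret by adding decoys. Suppose a configuration has $n$ copies of each child of $\nu$, all known to the reduction. Merging one copy of each child into a copy of $\nu$ introduces a new secret, namely which $k$ copies were merged. A single parity instance simulates this merge. The decoys are themselves created and removed by merges at lower levels. Since all the merges at a node draw on one pool of decoys, each level adds only $n$ coordinates to a block. The depth $L$ may thus be far larger than $k$ without affecting the exponent.

Theorem~\ref{thm:main} rules out learners of any form. Following \cite{KKM12,DRZ24}, a \emph{reliable learner} for halfspaces outputs a set $S$ with
\[
\Pr\{\bx\in S,\ y=1\}\le\epsilon\qquad\text{and}\qquad\Pr\{\bx\notin S,\ y=0\}\le\Pr\{\bx\notin H,\ y=0\}+\epsilon
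\]
for every halfspace $H$ such that $\Pr\{\bx\in H,\ y=1\}=0$.

\begin{corollary}\label{cor:learning}
Under Assumption~\ref{asp:lspn}, the following hold for standard normal features.
\begin{enumerate}
\item[(i)] Fix $\gamma,C>0$, and consider Problem~\ref{prob:cc} with $\mathcal C=\{0\}$, $a=b=d^{-\gamma}$ and $\opt=0$. No polynomial-time learner outputs a set $S$ and a classifier $c$, of any form, with $\Pr\{\bx\in S\}\ge d^{-C}$ and $\Pr\{c(\bx)\ne y\mid\bx\in S\}\le1/2-d^{-C}$.
\item[(ii)] No reliable learner for halfspaces runs in time $\mathrm{poly}(d,1/\epsilon)$.
\end{enumerate}
\end{corollary}

\subsection{Extension To Homogeneous Halfspaces}

The perfect halfspace in Theorem~\ref{thm:main} is small. It nevertheless yields hardness at constant coverage, including the setting of the algorithm in \cite{HJ25}.

\begin{theorem}\label{thm:constant}
Fix $0<a\le b<1$ and $1\le\alpha<1/b$. Under Assumption~\ref{asp:lspn}, no $\mathrm{poly}(d,1/\epsilon)$-time learner for Problem~\ref{prob:cc} with $\mathcal C=\{0\}$ outputs a halfspace of mass in $[a,b]$ with conditional error at most $\alpha\cdot\opt+\epsilon$. In particular, for homogeneous halfspaces no factor $\alpha<2$ is achievable.
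\end{theorem}

The proof, in Appendix~\ref{app:main}, adds one public coordinate $x_0$. We place a few errors where $x_0$ is moderately positive, and the labels of a detection instance where $x_0$ is very negative. A halfspace facing the $x_0$ direction contains the first group of errors. It can shed some of them by tilting, but then it enters the second region. Under the null hypothesis this costs more than it saves. Under the alternative, tilting toward the hidden direction is free.

\section{Almost-Polynomial Approximation Is Hard Under LWE}\label{sec:lwe}

We now turn to the assumption used in \cite{DKR23,HJ25,HJ26}. In the LWE problem \cite{Reg09}, the samples are $(\br,\langle\br,\bw\rangle+e\bmod q)$. Here $\bw\in\Z_q^n$ is a uniform secret, each $\br\in\Z_q^n$ is uniform, and $e$ is Gaussian with standard deviation $C_0\sqrt n$ for a large constant $C_0$. The goal is to distinguish these from samples whose last entry is uniform and independent.

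\begin{assumption}[Sub-exponential LWE Assumption]\label{asp:lwe}
For every constant $\alpha\in(0,1)$ and every $q\le\mathrm{poly}(n)$, no algorithm running in time $2^{O(n^\alpha)}$ solves LWE with advantage $2^{-O(n^\alpha)}$.
\end{assumption}

\begin{theorem}\label{thm:lwe}
Fix $\gamma,C>0$ and $0<\zeta'<\zeta<1$. Under Assumption~\ref{asp:lwe}, $\mathrm{Detect}(\gamma,\exp(-\ln^{1-\zeta}d))$ cannot be solved in time $d^{O(\ln^{\zeta'}d)}$. Consequently, for Problem~\ref{prob:cc} with $\mathcal C=\{0\}$ and $a=b=d^{-\gamma}$, no learner with this running time outputs a selector of mass at least $d^{-C}$ and a classifier, of any form, with conditional error at most $\frac14\exp(\ln^{1-\zeta}d)\cdot\opt+\frac1{10}$.
\end{theorem}

The proof, in Appendix~\ref{app:lwe}, uses a single constraint on polylogarithmically many coordinates. A large Gaussian coordinate encodes the residue $0$ modulo $q$. When all the hidden coordinates are large, their noisy sum modulo $q$ is small, and we never place an error on such a sample.

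\section{Limitations And Future Work}\label{sec:limits}

Three gaps remain. First, the results for $\opt=0$ and for constant coverage need hardness of sparse parities for constant $k$, because the tree has size exponential in $k$. We do not know how to obtain them from LWE. Second, Theorem~\ref{thm:main} excludes polynomial time, but it does not reach the bound $d^{\Omega(\log(1/\mu))}$ known for SQ algorithms. Theorem~\ref{thm:lwe} approaches that bound as $\zeta'\to1$, but only with a small positive $\opt$. Third, Theorem~\ref{thm:constant} applies only to learners that output a halfspace of the required mass, and we give no matching algorithm.

\appendix

\section{Analysis of the Tree}\label{app:tree}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Put $p=2^{-r}$, $\psi=(\phi-p)/(1-p)$ and $\chi(\bz)=\ind\{\bz=0\}/p-1$. Checking the cases $\bz=0$ and $\bz\ne0$ shows that $K_{\bz}$ has density $1+\chi(\bz)\psi$ with respect to $P$. Any $k-1$ of the vectors $\bz_j$ are independent and uniform, and $\chi$ has mean zero on a uniform vector. So the density of $\Cpl_s$ with respect to $P^{\otimes k}$ is
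\[
\E\prod_{j=1}^k\bigl(1+\chi(\bz_j)\psi(\bu_j)\bigr)=1+\kappa_s\prod_{j=1}^k\psi(\bu_j),\qquad\text{where }\kappa_s=\E\prod_{j=1}^k\chi(\bz_j).
\]
The same expansion, with every $\psi(\bu_j)$ replaced by $1$, gives
\[
1+\kappa_s=p^{-k}\Pr\{\bz_1=\dots=\bz_k=0\}=2^r\Pr\{\mathbf e=(s,\dots,s)\}.
\]
Thus $\kappa_1=(2\eta)^r-1\in(-1,0)$ and $\kappa_0=(2-2\eta)^r-1>0$. The first claim follows because $\psi=1$ where $\phi=1$.

For the second claim, take $\theta=\kappa_0/(\kappa_0-\kappa_1)$. Then $\theta\kappa_1+(1-\theta)\kappa_0=0$, and
\[
1-\theta=\frac{|\kappa_1|}{\kappa_0+|\kappa_1|}\le\frac1{\kappa_0+1}=(2-2\eta)^{-r}.\qedhere
\]
\end{proof}

Fix a string $\bu\in\{0,1\}^m$. Write $\bu_\nu$ for its restriction to the leaves under $\nu$, and $|\nu|$ for the number of these leaves. Call an internal node \emph{full} if the strings at all $k$ of its children are hot.

\begin{lemma}\label{lem:full}
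If $\avg(\bu)\ge\beta$, then $\sum_{\nu\text{ full}}|\nu|\ge mM$, where $M=L\beta/2-4k/\beta^2$.
\end{lemma}

\begin{proof}
Let $\nu_0,\dots,\nu_L$ be a uniformly random path from the root to a leaf, and put $Z_i=\avg(\bu_{\nu_i})$. This is a martingale with values in $[0,1]$, so
\[
\sum_{i=0}^{L-1}\E(Z_{i+1}-Z_i)^2=\mathrm{Var}(Z_L)\le\tfrac14.
\]
Suppose that $Z_i\ge\beta/2$ and $\nu_i$ is not full. Then some child of $\nu_i$ has average below $\beta/4$, and the path moves to it with probability $1/k$. The conditional expectation of $(Z_{i+1}-Z_i)^2$ is therefore at least $\beta^2/(16k)$. Hence
\[
\sum_{i=0}^{L-1}\Pr\{Z_i\ge\beta/2,\ \nu_i\text{ not full}\}\le4k/\beta^2.
\]
On the other hand, $\E Z_i\ge\beta$ and $Z_i\le1$ give $\Pr\{Z_i\ge\beta/2\}\ge\beta/2$ for every $i$. So the expected number of full nodes on the path is at least $M$. The lemma follows, since $\nu$ lies on the path with probability $|\nu|/m$.
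\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Write $Q_\ell=\Ber(p_0)^{\otimes k^\ell}$. Every weight $\theta_\nu$ is at least $1-(2-2\eta)^{-R}$, and there are fewer than $m$ internal nodes. So the product of the weights over any set of nodes at which they are defined is at least $1/2$.

\textbf{The construction is well defined.} Suppose $P_0,\dots,P_\ell$ have been defined. By Lemma~\ref{lem:couple}, the coupling at $\nu$ multiplies probabilities by at most $1/\theta_\nu$. Hence $P_\ell\le2Q_\ell$ pointwise. Each hot string has $Q_\ell$-probability at most $p_0^{\beta k^\ell/4}=2^{-4Rk^\ell}$, so
\[
P_\ell\{\text{hot}\}\le2\cdot2^{k^\ell}\cdot2^{-4Rk^\ell}\le2^{-r_\ell}.
\]
The value of $\phi_\ell$ on the other strings is $(2^{-r_\ell}-P_\ell\{\text{hot}\})/(1-P_\ell\{\text{hot}\})$, which lies in $[0,1]$. Thus $P_{\ell+1}$ is defined. By induction the whole construction is defined, and $\Theta\ge1/2$.

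\textbf{Part (i).} Start with $*$ at every internal node, which gives the root the distribution $Q_L$. Reveal the pattern one node at a time. Once a $0$ has appeared, nothing more changes. Suppose none has appeared when we reach a node $\nu$ of height $\ell+1$. All internal nodes below $\nu$ are marked $1$, while $\nu$ and its ancestors are marked $*$. So the bits under $\nu$ currently have distribution $P_\ell^{\otimes k}$ and are independent of the other bits. Revealing $\omega_\nu$ replaces this factor by $\Cpl_1$ with probability $\theta_\nu$, and by $\Cpl_0$ otherwise. By Lemma~\ref{lem:couple}, the average distribution does not change. It is therefore still $Q_L$ at the end.

\textbf{Part (ii).} Let $\avg(\bu)\ge\beta$ and $P_L(\bu)>0$. By the recursive definition, $P_L(\bu)/Q_L(\bu)$ is the product, over internal nodes $\nu$, of the density of the coupling at $\nu$. Each factor is at most $1/\theta_\nu$. At a full node, the factor equals $(2\eta)^{R|\nu|/k}$ by Lemma~\ref{lem:couple}. Lemma~\ref{lem:full} now gives $P_L(\bu)\le2(2\eta)^{RmM/k}Q_L(\bu)$. Summing over $\bu$ proves the claim.
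\end{proof}

\section{Analysis of the Hybrid Argument}\label{app:hide}

The \emph{count vector} $\bN=(N_\nu)$ of a configuration lists how many copies of each node it has. A \emph{merge at $\nu$} decreases the count of each child of $\nu$ by one and increases $N_\nu$ by one. It is \emph{legal} if each child of $\nu$ has count at least $n$ beforehand. A \emph{move} is a legal merge or the reverse of one.

\begin{lemma}\label{lem:path}
Let $\nu$ have height $\ell$, and let $J\ge0$ be an integer. Suppose every leaf under $\nu$ has count at least $J+\ell n$. Then there is a sequence of at most $(3k)^\ell D$ moves whose only net effect is to replace $J$ copies of each of these leaves by $J$ copies of $\nu$.
\end{lemma}

\begin{proof}
We use induction on $\ell$. For $\ell=0$, the empty sequence works. For $\ell\ge1$, let $\bN'$ be the desired final count vector, and proceed in three stages.

First, build $J+n$ copies of each child of $\nu$. The induction hypothesis allows this, because $J+\ell n=(J+n)+(\ell-1)n$ and different children have different leaves.

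Second, perform $J$ merges at $\nu$. Each is legal, as at least $n$ copies of every child remain throughout.

Third, remove the $n$ spare copies of each child. In $\bN'$, every leaf under $\nu$ has count at least $n+(\ell-1)n$. By induction, there is a sequence of moves that starts at $\bN'$ and builds $n$ copies of each child. It ends at the count vector reached after the second stage, so we run it backward.

Since $J\le D$, the number of moves is at most $2k(3k)^{\ell-1}D+D\le(3k)^\ell D$.
\end{proof}

Let $\mathcal A$ be the algorithm in Proposition~\ref{prop:hide}. Let $A(\bN)$ be its acceptance probability on $\cD_\cG$ when $\cG$ is a uniformly random configuration with count vector $\bN$. Two configurations with the same counts differ by permutations within the blocks: match up their copies of each node. So applying independent uniform permutations to the blocks of any fixed configuration gives a uniform configuration with the same counts.

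A \emph{table oracle} returns independent pairs $(\bz,z_0)$ with $\bz$ uniform in $\F_2^{k\times n}$. It is \emph{uniform} if $z_0$ is an independent fair bit. It is a \emph{parity oracle} if $z_0=\sum_jz_{j,\sigma_j}+e$ for a fixed $\sigma\in[n]^k$ and independent $e\sim\Ber(\eta)$.

\begin{lemma}\label{lem:move}
Let $\bN'$ arise from $\bN$ by a legal merge. There is a procedure, running in time $O(n^{C+1}\log n)$, that accepts with probability $A(\bN)$ given a uniform table oracle, and with probability $A(\bN')$ given any parity oracle.
\end{lemma}

\begin{proof}
Let the merge be at a node $\nu$ of height $\ell+1$. Fix a configuration $\cG$ with counts $\bN$. For each $j\in[k]$, choose $n$ copies of the $j$th child of $\nu$ and name them $(j,1),\dots,(j,n)$.

We generate each example as in Algorithm~\ref{alg:sample}, with one change. If $\omega_\nu=s\in\{0,1\}$, we fill the named copies as follows.
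\begin{enumerate}
\item Draw $r_\ell$ pairs $(\bz,z_0)$ from the oracle.
\item In each pair, add $z_0+s$ to every entry of the first row of $\bz$.
\item Stack the resulting tables to obtain vectors $\bz_{j,i}\in\F_2^{r_\ell}$.
\item Fill each copy $(j,i)$ independently from $K_{\bz_{j,i}}$, as defined by $(P_\ell,\phi_\ell,r_\ell)$.
\end{enumerate}

Suppose the oracle is uniform. Then the vectors $\bz_{j,i}$ are independent and uniform, so the named copies are independent draws from $P_\ell$. This is their correct distribution when $\omega_\nu\ne*$. The examples therefore follow $\cD_\cG$.

Suppose it is a parity oracle with secret $\sigma$. Given $e$, the second step is an affine map from $\F_2^{k\times n}$ onto the hyperplane $\sum_jz_{j,\sigma_j}=s+e$. So each modified table is uniform on this hyperplane. The vectors $\bz_{1,\sigma_1},\dots,\bz_{k,\sigma_k}$ are thus distributed as in Definition~\ref{def:couple}. All the other vectors are uniform, and independent of these and of one another. Hence the copies $(j,\sigma_j)$ jointly follow $\Cpl_s=P_\nu^\omega$, and the other named copies are independent draws from $P_\ell$. When $\omega_\nu=*$, the copies $(j,\sigma_j)$ also jointly follow $P_\nu^\omega$, which is then a product. The examples therefore follow $\cD_{\cG'}$, where $\cG'$ is $\cG$ with these $k$ copies merged. Its count vector is $\bN'$.

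The procedure picks one uniform permutation for each block, applies these permutations to every example, and runs $\mathcal A$. This gives the stated acceptance probabilities.

All the discrete distributions involved live on sets of constant size, and their probabilities can be computed exactly from the formulas in Appendix~\ref{app:tree}. Since $r_\ell=O(\log n)$ and $d=O(n)$, each example takes time $O(n\log n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
Apply Lemma~\ref{lem:path} to the root with $J=1$. As $D=Ln+1$, we get a path of $T\le(3k)^LD=O(n)$ moves from the trivial count vector to the planted one. Along this path $A$ increases by at least $3/5-1/3>1/4$. So some move changes $A$ by at least $1/(4T)$.

\textbf{Testing a table oracle.} For each move, take the procedure of Lemma~\ref{lem:move} for the corresponding merge. Estimate its acceptance probability on the given oracle and on a simulated uniform oracle. With $O(n^2\log n)$ runs per estimate, all estimates are accurate to $1/(20T)$, except with probability $n^{-3}$. Report a parity if, for some move, the two estimates differ by more than $1/(8T)$. For a uniform oracle, every difference is at most $1/(10T)$. For a parity oracle, some difference is at least $3/(20T)$. So the test is correct, and it takes time $O(n^{C+4}\log^2n)$.

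\textbf{Recovering the parity.} To decide whether $i_0\in I$, replace $z_{i_0}$ by a fresh fair bit in every LSPN sample. If $i_0\in I$, the labels become independent fair bits. Otherwise the distribution is unchanged.

Now pick a random coloring of $[n]$ with $k$ colors. Turn each sample into a table by setting $z_{j,i}=z_i$ when $i$ has color $j$, and using fresh fair bits elsewhere. If $i_0\in I$, this is a uniform table oracle for every coloring. If $i_0\notin I$, it is a parity oracle whenever the elements of $I$ get distinct colors, which has probability $k!/k^k$. We try $O(\log n)$ colorings and declare $i_0\notin I$ if any test reports a parity.

Doing this for every $i_0$ recovers $I$ with probability $1-o(1)$. The total time is $O(n^{C+5}\log^3n)$.
\end{proof}

\section{Analysis of the Main Theorem and Its Consequences}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
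Fix $k$ and $\eta$. Choose $\beta\le\gamma/(32(C+1))$. Then choose $L$ so large that $M=L\beta/2-4k/\beta^2$ satisfies
\[
\frac{\gamma\beta M}{256k}\log_2\frac1{2\eta}\ge C+1.
\]
These are constants, and so is $m=k^L$. For large $n$, put
\[
D=Ln+1,\qquad d=mD,\qquad R=\Bigl\lfloor\frac{\gamma\beta\log_2d}{128m}\Bigr\rfloor.
\]
Then Proposition~\ref{prop:tree} applies, $h\ge2$, and $Rm\ge\gamma\beta\log_2d/256$. From the definition of $p_0$ and from \eqref{eq:tail},
\begin{equation}\label{eq:params}
d^{-\gamma/8}\le p_0^m\le d^{-\gamma/16},\qquad\ln(1/p_0)\le h^2\le2\ln(1/p_0).
\end{equation}

\textbf{The trivial configuration.} The bits are independent $\Ber(p_0)$ variables, independent of $\omega$. Since $\tail(h)=p_0$, the vector $\bx$ is standard normal. Also $\Pr\{y=1\}=1/2$. So $\cD_\cG$ is the null hypothesis, and the solver accepts with probability at most $1/3$.

\textbf{A planted configuration.} Rename the coordinates of the root copy $1,\dots,m$, and write $\bu$ for their bits. By Proposition~\ref{prop:tree}(i), $\bx$ is again exactly standard normal. Conditioned on $y=1$, the string $\bu$ has distribution $P_L$. Consider
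\[
H=\Bigl\{\bx:\sum_{i=1}^mx_i\ge2hm\Bigr\}.
\]
By \eqref{eq:tail} and \eqref{eq:params}, its mass is $\tail(2h\sqrt m)\ge e^{-4h^2m}\ge p_0^{8m}\ge d^{-\gamma}$. We bound the errors in $H$ according to the value of $\avg(\bu)$.

Suppose $\bx\in H$ and $\avg(\bu)<\beta$. The set $U=\{i\le m:x_i\ge h\}$ has fewer than $\beta m$ elements. The other coordinates sum to at most $hm$, so $\sum_{i\in U}x_i\ge hm$. A union bound over $U$ gives
\[
\Pr\{\bx\in H,\ \avg(\bu)<\beta\}\le2^me^{-h^2m/(2\beta)}\le2^mp_0^{m/(2\beta)}\le2^md^{-\gamma/(32\beta)}\le2^md^{-C-1}.
\]
For the remaining points, Proposition~\ref{prop:tree}(ii) and the choice of $L$ give
\[
\Pr\{y=1,\ \avg(\bu)\ge\beta\}\le(2\eta)^{RmM/k}\le d^{-C-1}.
\]
Hence $\Pr\{y=1,\ \bx\in H\}=O(d^{-C-1})$.

Let $\cD'$ be obtained from $\cD_\cG$ by setting $y=0$ on $H$. As $H$ contains a halfspace of mass exactly $d^{-\gamma}$, the distribution $\cD'$ is an alternative for $\mathrm{Detect}(\gamma,0)$. The laws of $d^C$ samples from $\cD_\cG$ and from $\cD'$ are at total variation distance $O(1/d)$. So the solver accepts $\cD_\cG$ with probability at least $2/3-o(1)\ge3/5$.

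The solver runs in time $d^C=O(n^C)$, and Proposition~\ref{prop:hide} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learning}]
Run the learner on an instance of $\mathrm{Detect}(\gamma,0)$. Then use fresh samples to estimate
\[
\Delta=\E\bigl[\ind\{\bx\in S\}(-1)^{c(\bx)+y}\bigr].
\]
Under the null hypothesis, $\Delta=0$ for every $S$ and $c$.

In (i), a successful output on an alternative has $\Delta\ge2d^{-2C}$. In (ii), take $\gamma=1$, $c=0$ and $\epsilon=1/(4d)$. A successful output on an alternative has $\Pr\{\bx\in S,y=0\}\ge1/d-\epsilon$ and $\Pr\{\bx\in S,y=1\}\le\epsilon$, so $\Delta\ge1/(2d)$.

In both cases polynomially many samples detect the gap, contradicting Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
We use the learner in dimension $d+1$ to solve $\mathrm{Detect}(1,0)$ in dimension $d$.

Choose $\xi>0$ with $\alpha(b+\xi)\le1-3\xi$. Put $\tau=\tail^{-1}(b)$ and $A=1+\max(|\tau|,|\tail^{-1}(a)|)$. Every halfspace of mass in $[a,b]$ has the form
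\[
S=\{(x_0,\bx):\rho x_0+\bar\rho\langle\bw,\bx\rangle\ge\tau'\},\qquad\bar\rho=\sqrt{1-\rho^2},\quad\|\bw\|_2=1,\quad|\tau'|\le A-1.
\]
Choose constants $\rho_*,\rho_0\in(0,1/2)$ so small that
\[
\tail\Bigl(\frac{\tau-\rho_*(A+1)}{\sqrt{1-\rho_*^2}}\Bigr)\le b+\xi,\qquad A\sqrt{1-\rho_0^2}\ge A-\tfrac12,\qquad\tail\Bigl(\frac1{2\rho_0}\Bigr)\le\xi.
\]
For large $d$, define
\[
t=\tail^{-1}(1/d),\qquad B=\frac{t+A}{\rho_*},\qquad\lambda=\tfrac12\bigl(\tail(B)-\tail(B+1)\bigr)\,\tail\Bigl(\frac{A+B}{\rho_0}\Bigr).
\]
Since $B=O(\sqrt{\log d})$, we have $\lambda\ge d^{-O(1)}$.

Given an example $(\bx,y)$, draw an independent $x_0\sim\cN(0,1)$. Label $(x_0,\bx)$ by $y$ if $x_0\le-B$, by a fresh $\Ber(\lambda)$ bit if $x_0\in[A,A+1]$, and by $0$ otherwise. The new features are standard normal. Let $e_0=\lambda(\tail(A)-\tail(A+1))\le\lambda$ be the mass of errors with $x_0\in[A,A+1]$. Run the learner with $\epsilon=\xi e_0/b$.

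\textbf{Alternative hypothesis.} Let $\{\langle\bv,\bx\rangle\ge t\}$ be the perfect halfspace, with $\|\bv\|_2=1$. Consider $S$ with $\rho=\rho_*$, $\bw=\bv$ and $\tau'=\tau$, which has mass $b$. A point of $S$ with $x_0\le-B$ satisfies $\bar\rho\langle\bv,\bx\rangle\ge\tau+t+A\ge t\ge0$. So it lies in the perfect halfspace and is not an error. For each $x_0\in[A,A+1]$, the conditional probability of $S$ is at most $b+\xi$. Hence $\opt\le(b+\xi)e_0/b$, and a successful output has conditional error at most $(1-2\xi)e_0/b$.

\textbf{Null hypothesis.} We show that every $S$ of mass in $[a,b]$ contains errors of mass at least $(1-\xi)e_0$. There are three cases.
\begin{itemize}
\item If $\bar\rho\le\rho_0$ and $\rho>0$, then $\rho x_0-\tau'\ge1/2$ for $x_0\ge A$. So $S$ has conditional probability at least $1-\xi$ for each $x_0\in[A,A+1]$.
\item If $\bar\rho\le\rho_0$ and $\rho<0$, then $\rho x_0\ge B/2\ge A>\tau'$ for $x_0\le-B$. So $S$ has conditional probability at least $1/2$ for each such $x_0$.
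\item If $\bar\rho>\rho_0$, then $S$ has conditional probability at least $\tail((A+B)/\rho_0)$ for each $x_0\in[-B-1,-B]$.
\end{itemize}
The first case gives error mass at least $(1-\xi)e_0$, and the other two give at least $\lambda\ge e_0$. Thus every admissible halfspace has conditional error at least $(1-\xi)e_0/b$.

The gap $\xi e_0/b$ between the two hypotheses is at least $d^{-O(1)}$. Estimating the conditional error of the learner's output therefore solves $\mathrm{Detect}(1,0)$ in polynomial time, contradicting Theorem~\ref{thm:main}.
\end{proof}

\section{Analysis of the LWE Reduction}\label{app:lwe}

Fix $\zeta'<\zeta_2<\zeta_1<\zeta$. For large $d$, put
\[
k=\lfloor\ln^{\zeta_1}d\rfloor,\qquad D=\lfloor d/k\rfloor,\qquad n=\lfloor\ln^{1+\zeta_2}d\rfloor,
\]
and let $q$ be a prime in $[n^4,2n^4]$. Every large $n$ arises from some $d$. We have $q^n\le D^{k/2}$, and $d^{O(\ln^{\zeta'}d)}\le2^{n^\alpha}$ for a constant $\alpha<1$.

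By rounding the last entry of each LWE sample, we may assume that the noise is a rounded Gaussian. A sum of $k+1$ such noise terms, with any signs, has absolute value at most $n^3$ except with probability $e^{-\Omega(n^3)}$.

For $\sigma\in[D]^k$, a \emph{sparse sample} is a pair $(\bz,z_0)$ with $\bz$ uniform in $\Z_q^{k\times D}$ and
\[
z_0=\sum_{j=1}^kz_{j,\sigma_j}+e_0-\sum_{j=1}^ke_j,
\]
where $e_0,\dots,e_k$ are independent noise terms. The next lemma is a variant of the sparse-secret theorem of \cite{GVV22}.

\begin{lemma}\label{lem:sparse}
Under Assumption~\ref{asp:lwe}, no algorithm running in time $d^{O(\ln^{\zeta'}d)}$ distinguishes, with constant advantage, sparse samples for a uniform $\sigma$ from uniform pairs $(\bz,z_0)$.
\end{lemma}

\begin{proof}
Draw $\sigma$ and independent uniform vectors $\bw_{j,i}\in\Z_q^n$ once, and put $\bw_0=\sum_j\bw_{j,\sigma_j}$. For each sample, draw a fresh uniform $\br\in\Z_q^n$ that is not revealed. Say that an entry is \emph{generated by} $\bw$ if it equals $\langle\br,\bw\rangle$ plus fresh noise. Consider four experiments.
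\begin{enumerate}
\item The entry $z_0$ is generated by $\bw_0$, each $z_{j,\sigma_j}$ is generated by $\bw_{j,\sigma_j}$, and the other entries are uniform.
\item The entry $z_0$ is generated by $\bw_0$, and every $z_{j,i}$ is generated by $\bw_{j,i}$.
\item As in the second experiment, but $\bw_0$ is uniform and independent.
\item All entries are uniform and independent.
\end{enumerate}

The vectors $\bw_{j,\sigma_j}$ are linearly independent except with probability at most $q^{k-n}$. When they are, their inner products with $\br$ are jointly uniform. The entries $z_{j,\sigma_j}$ are then uniform and independent of the noise, so the first experiment produces sparse samples.

The first two experiments differ in fewer than $d$ positions, each generated by its own independent uniform vector. Changing one position is an LWE instance with that vector as its secret. The reduction knows $\sigma$ and the other vectors, and it receives each $\br$, so it can generate the other entries. The last two experiments are related in the same way through at most $d+1$ changes.

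The maps $\sigma\mapsto\sum_j\bw_{j,\sigma_j}$ form a universal hash family. By the leftover hash lemma \cite{HILL99}, the tuple $((\bw_{j,i})_{j,i},\bw_0)$ is within total variation distance $\frac12\sqrt{q^n/D^k}=o(1)$ of uniform. The second experiment depends on $\sigma$ only through this tuple. So the second and third experiments are $o(1)$ apart.

A constant advantage would therefore give advantage $\Omega(1/d)$ against LWE in time $2^{O(n^\alpha)}$, contradicting Assumption~\ref{asp:lwe}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lwe}]
Let $h=\tail^{-1}(1/q)$, so that $h=O(\sqrt{\ln\ln d})$. Map a pair $(\bz,z_0)$ to a labeled example as follows. Draw $x_{j,i}\sim\cN(0,1)$ conditioned on $x_{j,i}\ge h$ if $z_{j,i}=0$, and on $x_{j,i}<h$ otherwise. Pad to dimension $d$ with independent normal coordinates. Represent $z_0$ in $(-q/2,q/2)$. Set $y=0$ if $|z_0|\le n^3$. Otherwise set $y=1$ with probability $q/(2(q-2n^3-1))$, which is at most $1$.

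For both uniform pairs and sparse samples, $\bz$ is uniform, so $\bx$ is standard normal. Uniform pairs give exactly the null hypothesis.

For sparse samples, put $Z=k^{-1/2}\sum_jx_{j,\sigma_j}$ and $t=\tail^{-1}(d^{-\gamma})$, and let $H=\{Z\ge t\}$. By \eqref{eq:tail}, $t^2\ge\gamma\ln d$, so $t/\sqrt k\ge2h$ for large $d$. Each variable $x_{j,\sigma_j}-Z/\sqrt k$ is a centered Gaussian of variance at most $1$, independent of $Z$. Therefore
\[
\Pr\{x_{j,\sigma_j}<h\text{ for some }j\mid\bx\in H\}\le ke^{-t^2/(8k)}.
\]
If all the $x_{j,\sigma_j}$ are at least $h$, then $z_0=e_0-\sum_je_j$. In that case $y=1$ requires this sum to exceed $n^3$ in absolute value. The noise is independent of $\bx$, so for large $d$,
\[
\Pr\{y=1\mid\bx\in H\}\le k\exp\bigl(-\tfrac\gamma8\ln^{1-\zeta_1}d\bigr)+e^{-\Omega(n^3)}\le\exp(-\ln^{1-\zeta}d).
\]
Thus sparse samples give an alternative for every $\sigma$, and Lemma~\ref{lem:sparse} proves the first claim.

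A learner as in the second claim would reach conditional error at most $7/20$, on a set of mass at least $d^{-C}$, for every such alternative. Estimating $\Delta$ as in the proof of Corollary~\ref{cor:learning} would then solve the detection problem.
\end{proof}

\end{document}
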